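\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ua}{^{(\alpha)}}
\newcommand{\ub}{^{(\beta)}}
\newcommand{\uab}{^{(\alpha,\beta)}}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Exact Recovery Thresholds For Low Rank Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low rank convex clustering model of M.~Lin and Y.~Zhang (arXiv:2412.17328) groups $d_1\times d_2$ matrices by combining a fusion penalty with a nuclear norm penalty. In their exact recovery theorem, however, the nuclear norm only makes the conditions harder to meet. In this paper, we prove a stronger theorem in which it helps. For uniform weights and a Gaussian mixture with rank $r$ means and noise level $\sigma$, the required separation drops from order $\sigma\sqrt{d_1d_2+\log n}$ to order $\sigma\sqrt{r(d_1+d_2)+\log n}$. We also determine the constant. In high dimensions, for any fixed number of clusters whose means have large nonzero singular values, recovery of the clusters and their ranks has the sharp threshold $\sigma\sqrt{2r(d_1+d_2-r)}/\pi_{\min}$, where $\pi_{\min}$ is the smallest cluster proportion. Without the nuclear norm, at least $\sigma\sqrt{2d_1d_2}/\pi_{\min}$ is needed. Finally, for arbitrary means, we give matching necessary and sufficient conditions on the penalty parameters.
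\end{abstract}

\section{Introduction}
Convex clustering \cite{PDSD,LOL,HJBV} gives every observation its own centroid and fuses the centroids through a sum-of-norms penalty. Unlike $k$-means, it has a unique solution and needs no initialization. When the observations are matrices, the cluster means often have low rank, and nonconvex methods can exploit this \cite{LX}. With this motivation, Lin and Zhang \cite{LZ} introduced the low rank convex clustering (lrCC) model for $A_1,\dots,A_n\in\R^{d_1\times d_2}$, $d_1\ge d_2$:
\begin{equation}\label{model}
\min_{X_1,\dots,X_n}\ \frac12\sum_{i=1}^n\|X_i-A_i\|_F^2+\gamma_1\sum_{i<j}w_{ij}\|X_i-X_j\|_F+\gamma_2\sum_{i=1}^n\|X_i\|_*.
\end{equation}
Here $\gamma_1>0$, $\gamma_2\ge0$ and $w_{ij}=w_{ji}\ge0$. The weights are \emph{uniform} if they all equal one. Let $(X_1^*,\dots,X_n^*)$ be the solution. We say that \emph{exact recovery} holds if $X_i^*=X_j^*$ precisely when $i$ and $j$ lie in the same true cluster. The case $\gamma_2=0$ is convex clustering of the vectorized data.

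For $\gamma_2=0$, exact recovery was proved for two clusters in \cite{ZXLY}, for uniform weights in \cite{PDJB}, and for general weights in \cite{STY}. The paper \cite{JVZ} treated Gaussian mixtures as $n\to\infty$, using a characterization of clusters from \cite{CGR}. Dunlap and Mourrat \cite{DM24} gave necessary and sufficient conditions for uniform weights, and showed that two unit balls in high dimension need their centers about $2\sqrt2$ or more apart. Other work concerns localized weights \cite{DM22}, random projections \cite{WYMZS} and, recently, prediction error on general graphs \cite{RX}. For $\gamma_2>0$, the best exact recovery result we know is \cite[Theorem~2.1]{LZ}. Its lower bound on $\gamma_1$ is that of \cite{STY}, and its upper bound on $\gamma_1$ decreases with $\gamma_2$. It therefore certifies no data set that is not already certified at $\gamma_2=0$.

This leaves open whether the nuclear norm helps in recovering the clusters. We show that it does, and by how much. Our contributions are as follows. (i) For general weights, we replace the Frobenius distances in \cite[Theorem~2.1]{LZ} by norms that involve only the leading singular values, and we correct a constant in that theorem. For a Gaussian mixture with rank $r$ means and uniform weights, this lowers the required separation by a factor of order $\sqrt{d_2/r}$ when $\log n=O(rd_1)$. (ii) We prove that the new order is optimal for lrCC with uniform weights, and we find the sharp constant under a signal strength assumption. The ambient dimension $d_1d_2$ is replaced by $r(d_1+d_2-r)$, the dimension of the manifold of rank $r$ matrices. (iii) With no assumption on the means, we locate the transition in $\gamma_1$ up to a window that does not depend on the dimensions, and we evaluate it explicitly for bounded ranks.

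The certificate in \cite{LZ} gives all members of a cluster the same subgradient of the nuclear norm. Our starting point is that only the \emph{average} of these subgradients is prescribed, so each of them can absorb most of the noise of its own observation. Using the free part of this subdifferential is standard in low rank estimation \cite{CR,KLT}, and Gaussian distances to subdifferentials are known to govern proximal denoising \cite{OH}. What is new here is their effect on fusion.

Section~\ref{sec:rec} contains the recovery guarantees, Section~\ref{sec:sharp} the sharp thresholds, and Section~\ref{sec:con} the conclusion. Auxiliary lemmas and the proofs of two propositions are in the appendices. References to \cite{LZ} are to the arXiv version of December 2024.

\medskip
\noindent{\bf Notation.} Let $s_1(Y)\ge s_2(Y)\ge\cdots$ be the singular values of $Y$, padded with zeros, so that $\|Y\|_2=s_1(Y)$. We write
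\[
\|Y\|_{(k)}:=\Big(\sum_{l\le k}s_l(Y)^2\Big)^{1/2}=\max\{\langle Y,W\rangle : \rank W\le k,\ \|W\|_F\le1\}.
\]
The map $\cS_t$ replaces each singular value $s$ by $(s-t)_+$. Thus $\|\cS_t(Y)\|_F$ is the Frobenius distance from $Y$ to $\{Z:\|Z\|_2\le t\}$. Orthogonal projectors $P\in\R^{d_1\times d_1}$ and $Q\in\R^{d_2\times d_2}$ of rank $k$ define a \emph{tangent space} $T$ of rank $k$ through the orthogonal projections $\cP_{T^\perp}Y=(I-P)Y(I-Q)$ and $\cP_TY=Y-\cP_{T^\perp}Y$. Its dimension
\[
D(k):=k(d_1+d_2-k)\ge kd_1
\]
is increasing for $0\le k\le d_2$. The elements of $T$ have rank at most $2k$, so $\|\cP_TY\|_F\le\|Y\|_{(2k)}$. The tangent space \emph{at} $X$ is the one given by the column and row spaces of $X$. We have \cite{Wat}
\begin{equation}\label{subgrad}
Z\in t\,\partial\|X\|_*\iff \|Z\|_2\le t\ \text{ and }\ \langle Z,X\rangle=t\|X\|_*\iff X=\cS_t(X+Z),
\end{equation}
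and all such $Z$ have the same projection onto the tangent space at $X$. Weyl's inequality is $s_{k+l+1}(X+Y)\le s_{k+1}(X)+s_{l+1}(Y)$.

We use the following Gaussian facts \cite{BLM,Ver}. If $G\in\R^{p\times q}$ has independent $N(0,\sigma^2)$ entries, then $\E\|G\|_2\le\sigma(\sqrt p+\sqrt q)$. If $f$ is $L$-Lipschitz, then $f(G)$ has variance at most $L^2\sigma^2$, and it exceeds its mean by $L\sigma t$ with probability at most $e^{-t^2/2}$. Finally, $[n]=\{1,\dots,n\}$, and ``with high probability'' means with probability tending to one.

\section{Theoretical Guarantees for Cluster Recovery}\label{sec:rec}
We first give a deterministic guarantee for general weights. We then specialize to uniform weights and low rank means, where the gain is explicit.

\subsection{Exact Cluster Recovery for General Weights}
Let $\cI_1,\dots,\cI_K$ be the true clusters and $n_\alpha:=|\cI_\alpha|$. For distinct $i,j\in\cI_\alpha$, define
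\begin{align*}
A\ua&:=\frac1{n_\alpha}\sum_{m\in\cI_\alpha}A_m, &
\nu_\alpha&:=\max_{m\in\cI_\alpha}\|A_m-A\ua\|_2,\\
w\ua&:=\frac1{n_\alpha}\sum_{m\in\cI_\alpha,\ m'\notin\cI_\alpha}w_{mm'}, &
\eta_{ij}&:=\frac1{w_{ij}}\sum_{\beta\ne\alpha}\Big|\sum_{m\in\cI_\beta}(w_{im}-w_{jm})\Big|.
\end{align*}
The assumption on the weights is the one in \cite{STY,LZ}:
\begin{equation}
w_{ij}>0\ \text{ and }\ \eta_{ij}<n_\alpha\quad\text{for all $\alpha\in[K]$ and all distinct } i,j\in\cI_\alpha.\tag{a}\label{ca}
\end{equation}
The results of this section are proved in Section~\ref{sec:proof2}.

\begin{theorem}\label{thm:det}
Assume \eqref{ca}. Let $k_\alpha$ be the least $k\in\{0,\dots,d_2-1\}$ such that
\begin{equation}\label{kalpha}
\nu_\alpha+\min_{0\le l\le k}\Big\{s_{l+1}(A\ua)+\frac{\gamma_1w\ua}{\sqrt{k-l+1}}\Big\}\le\gamma_2,
\end{equation}
and let $k_\alpha=d_2$ if there is no such $k$.
\begin{itemize}
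\item[\rm(i)] The solution of \eqref{model} is constant on each $\cI_\alpha$ if
\begin{equation}
\gamma_1\ge\max_{\alpha\in[K]}\ \max_{i,j\in\cI_\alpha,\ i\ne j}\ \frac{\|A_i-A_j\|_{(2k_\alpha)}}{w_{ij}(n_\alpha-\eta_{ij})}.\tag{b}\label{cb}
\end{equation}
\item[\rm(ii)] Under \eqref{cb}, the clusters $\cI_\alpha$ and $\cI_\beta$ receive different centroids if
\begin{equation}
\gamma_1(w\ua+w\ub)<\|\cS_{2\gamma_2}(A\ua-A\ub)\|_F.\tag{c}\label{cc}
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The merging condition of \cite[Theorem~2.1]{LZ} is \eqref{cb} with $\|A_i-A_j\|_F$ in the numerator, so it always implies \eqref{cb}. In contrast to it, \eqref{cb} becomes weaker as $\gamma_2$ grows. The distinguishing condition of \cite{LZ} is
\[
2\gamma_1\max_\alpha w\ua+\gamma_2\sqrt{d_2}<\min_{\alpha\neq\beta}\|A\ua-A\ub\|_F.
\]
It needs $2\gamma_2$ in place of $\gamma_2$. Indeed, the scalar data $1,1,-1,-1$ with uniform weights and $(\gamma_1,\gamma_2)=(1/5,1)$ satisfy all the printed conditions, yet the solution is zero. The corrected condition implies \eqref{cc}, because $\|\cS_t(Y)\|_F\ge\|Y\|_F-t\sqrt{d_2}$. Thus Theorem~\ref{thm:det} contains the corrected theorem of \cite{LZ}.
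\end{remark}

\subsection{Cluster Recovery for Low Rank Mixtures}
For uniform weights, the guarantees in \cite{PDJB,STY,JVZ,LZ} compare the separation with the Frobenius diameter of the clusters. The next theorem shows that for rank $r$ means only the radius in the norm $\|\cdot\|_{(r)}$ matters. Observations outside the sets $\cJ_\alpha$ below may be arbitrary.

\begin{theorem}\label{thm:radius}
Let the weights be uniform, $1\le r\le d_2$ and $\pi,\rho>0$. Let $\cJ_1,\dots,\cJ_K\subseteq[n]$ be disjoint sets of size at least $\pi n$. Suppose $\rank M_\alpha\le r$ and $\|A_i-M_\alpha\|_{(r)}\le\rho$ for all $i\in\cJ_\alpha$, $\alpha\in[K]$. Take
\[
\gamma_1=\frac{6\rho}{\pi n},\qquad\gamma_2=\frac{6\rho}{\pi\sqrt r}.
\]
Then the solution of \eqref{model} is constant on each $\cJ_\alpha$. The sets $\cJ_\alpha$ and $\cJ_\beta$ receive different centroids if $\|M_\alpha-M_\beta\|_F\ge34\rho/\pi$.
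\end{theorem}

We apply this to the low rank mixture model of \cite{LX,LZ}, with fixed labels:
\begin{equation}\label{mix}
A_i=M_\alpha+E_i,\qquad i\in\cI_\alpha,\quad\alpha\in[K].
\end{equation}
Here $K\geq2$, the means are distinct, and all entries of the $E_i$ are independent $N(0,\sigma^2)$. Put
\[
\pi_\alpha:=\frac{n_\alpha}n,\quad\pi_{\min}:=\min_\alpha\pi_\alpha,\quad r_\alpha:=\rank M_\alpha,\quad r:=\max_\alpha r_\alpha,\quad\Delta:=\min_{\alpha\ne\beta}\|M_\alpha-M_\beta\|_F.
\]

\begin{corollary}\label{cor:gauss}
Consider \eqref{mix} with uniform weights. Each of the following holds for a deterministic choice of $(\gamma_1,\gamma_2)$.
\begin{itemize}
\item[\rm(i)] If $\delta\in(0,1)$ and $\Delta\ge34\sigma\big(2\sqrt{rd_1}+\sqrt{2\log(n/\delta)}\big)/\pi_{\min}$, then exact recovery holds with probability at least $1-\delta$.
\item[\rm(ii)] Let $\cJ_\alpha=\{i\in\cI_\alpha:\|E_i\|_{(r)}\le4\sigma\sqrt{rd_1}\}$, which omits each $i\in\cI_\alpha$ with probability at most $e^{-2rd_1}$. If $\Delta\ge272\sigma\sqrt{rd_1}/\pi_{\min}$, then with probability at least $1-Ke^{-\pi_{\min}n/4}$ each $\cJ_\alpha$ receives a single centroid, and these $K$ centroids are distinct.
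\end{itemize}
\end{corollary}

\begin{remark}
Within a cluster, $\|A_i-A_j\|_F$ concentrates at $\sigma\sqrt{2d_1d_2}$. Hence, with uniform weights, the exact recovery conditions of \cite{PDJB,STY,LZ} need $\Delta$ of order at least $\sigma\sqrt{d_1d_2}/\pi_{\min}$. The large sample results \cite{JVZ} and \cite[Theorem~2.3]{LZ} need the same order to label most of the points. Parts (i) and (ii) improve these two kinds of result. A polylogarithmic separation is suggested in \cite[Section~2.2]{LZ}, but its derivation in \cite[Appendix~A.1]{LZ} treats the noise matrix as if it had rank $K$. Corollary~\ref{cor:lower} below rules out such a guarantee.
\end{remark}

\subsection{Proof of Theorems~\ref{thm:det} and \ref{thm:radius}}\label{sec:proof2}
As in \cite{PDJB,STY,LZ}, we restrict \eqref{model} to tuples that are constant on each $\cI_\alpha$. With $w\uab:=\sum_{i\in\cI_\alpha,j\in\cI_\beta}w_{ij}$, this gives, up to an additive constant, the reduced problem
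\begin{equation}
\min_{Y_1,\dots,Y_K}\ \sum_\alpha n_\alpha\Big(\frac12\|Y_\alpha-A\ua\|_F^2+\gamma_2\|Y_\alpha\|_*\Big)+\gamma_1\sum_{\alpha<\beta}w\uab\|Y_\alpha-Y_\beta\|_F.\tag{P}\label{red}
\end{equation}
Let $(X^{(1)},\dots,X^{(K)})$ be its solution. There are $Z\ua\in\gamma_2\partial\|X\ua\|_*$ and subgradients $U\uab=-U^{(\beta,\alpha)}$ of $\|\cdot\|_F$ at $X\ua-X\ub$ such that
\begin{equation}\label{kkt}
A\ua=X\ua+Z\ua+F\ua,\qquad F\ua:=\frac{\gamma_1}{n_\alpha}\sum_{\beta\ne\alpha}w\uab U\uab.
\end{equation}
Note that $\|F\ua\|_F\le\gamma_1w\ua$. Put $B\ua:=A\ua-F\ua$, so that $X\ua=\cS_{\gamma_2}(B\ua)$.

We call a family $(N_i)_{i\in\cI_\alpha}$ \emph{admissible} if
\[
\sum_{i\in\cI_\alpha}N_i=0\qquad\text{and}\qquad\|Z\ua+N_i\|_2\le\gamma_2\quad\text{for all }i\in\cI_\alpha.
\]
The next proposition says that an admissible family may be subtracted from the data before testing for merging, and it supplies such families. It is proved in Appendix~\ref{app:merge}.

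\begin{proposition}\label{prop:merge}
{\rm(i)} Assume \eqref{ca}. Suppose that each cluster has an admissible family with
\begin{equation}\label{mergecond}
\|(A_i-N_i)-(A_j-N_j)\|_F\le\gamma_1w_{ij}(n_\alpha-\eta_{ij})\quad\text{for all distinct }i,j\in\cI_\alpha.
\end{equation}
Then $X_i^*=X\ua$ for all $i\in\cI_\alpha$, $\alpha\in[K]$.

{\rm(ii)} Let $T$ be the tangent space given by the first $k$ left and right singular vectors of $B\ua$, and let $\sum_{i\in\cI_\alpha}W_i=0$. If $k=d_2$ or $s_{k+1}(B\ua)+\max_i\|W_i\|_2\le\gamma_2$, then $N_i=\cP_{T^\perp}W_i$ is admissible.
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{thm:det}]
(i) For $0\le l\le k$, Weyl's inequality gives
\[
s_{k+1}(B\ua)\le s_{l+1}(A\ua)+s_{k-l+1}(F\ua)\le s_{l+1}(A\ua)+\frac{\gamma_1w\ua}{\sqrt{k-l+1}}.
\]
By \eqref{kalpha}, Proposition~\ref{prop:merge}(ii) applies with $k=k_\alpha$ and $W_i=A_i-A\ua$. The left side of \eqref{mergecond} is then $\|\cP_T(A_i-A_j)\|_F\le\|A_i-A_j\|_{(2k_\alpha)}$. So \eqref{cb} implies \eqref{mergecond}, and $X_i^*=X\ua$ on $\cI_\alpha$.

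(ii) If $X\ua=X\ub$, then \eqref{kkt} gives $A\ua-A\ub=(Z\ua-Z\ub)+(F\ua-F\ub)$. Since $\|Z\ua-Z\ub\|_2\le2\gamma_2$, we get $\|\cS_{2\gamma_2}(A\ua-A\ub)\|_F\le\|F\ua-F\ub\|_F$. This contradicts \eqref{cc}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:radius}]
We use the partition formed by the sets $\cJ_\alpha$ and the remaining singletons, taking $N_i=0$ on singletons. Condition \eqref{ca} holds with $\eta_{ij}=0$. Let $\lambda=6\rho/\pi$. Then $\|F\ua\|_F\le\lambda(1-\pi)=\lambda-6\rho$ and $\|A\ua-M_\alpha\|_{(r)}\le\rho$. Therefore
\[
\|B\ua-M_\alpha\|_{(r)}\le\lambda-5\rho,\qquad s_{2r+1}(B\ua)\le s_{r+1}(B\ua-M_\alpha)\le\frac{\lambda-5\rho}{\sqrt r}.
\]
For $i\in\cJ_\alpha$, write $A_i-M_\alpha=L_i+H_i$, where $L_i$ consists of the first $r$ terms of a singular value decomposition. Then $\|L_i\|_F\le\rho$ and $\|H_i\|_2\le\rho/\sqrt r$. Let $W_i$ be $H_i$ minus the average of the $H_j$ over $\cJ_\alpha$, so that $\|W_i\|_2\le2\rho/\sqrt r$. Since $\gamma_2=\lambda/\sqrt r$, Proposition~\ref{prop:merge}(ii) applies with $k=\min\{2r,d_2\}$. The left side of \eqref{mergecond} equals
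\[
\|L_i-L_j+\cP_T(H_i-H_j)\|_F\le2\rho+\sqrt{4r}\cdot\frac{2\rho}{\sqrt r}=6\rho\le\gamma_1|\cJ_\alpha|.
\]
Hence $X_i^*=X\ua$ on $\cJ_\alpha$. Moreover, $\|X\ua-M_\alpha\|_{(r)}\le\|Z\ua\|_{(r)}+\|B\ua-M_\alpha\|_{(r)}\le2\lambda$. As $M_\alpha-M_\beta$ has rank at most $2r$, the equality $X\ua=X\ub$ forces
\[
\|M_\alpha-M_\beta\|_F\le\sqrt2\,\|M_\alpha-M_\beta\|_{(r)}\le4\sqrt2\,\lambda<34\rho/\pi.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:gauss}]
The norm $\|E_i\|_{(r)}$ is $1$-Lipschitz and has mean at most $2\sigma\sqrt{rd_1}$. It thus exceeds $\rho:=\sigma(2\sqrt{rd_1}+t)$ with probability at most $e^{-t^2/2}$. For (i), take $t=\sqrt{2\log(n/\delta)}$, use a union bound, and apply Theorem~\ref{thm:radius} with $\pi=\pi_{\min}$. For (ii), take $t=2\sqrt{rd_1}$. By Hoeffding's inequality, $|\cJ_\alpha|<n_\alpha/2$ has probability at most $\exp(-2n_\alpha(\frac12-e^{-2})^2)\le e^{-n_\alpha/4}$. Now apply Theorem~\ref{thm:radius} with $\pi=\pi_{\min}/2$.
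\end{proof}

\section{Sharp Thresholds for Exact Recovery}\label{sec:sharp}
Throughout this section, the data follow \eqref{mix} and the weights are uniform. In asymptotic statements, $n\to\infty$, $K$ is fixed, and $\pi_{\min}$ is bounded away from zero. The dimensions, $\sigma$, the means and their ranks may depend on $n$. The proofs are in Section~\ref{sec:proof3}.

\subsection{Threshold for the Separation}
For $K>2$, a sharp constant requires a finer measure of separation than $\Delta$. For $S\subseteq[K]$ with $|S|\ge2$, let $\Lambda_S$ be the minimum of $\max_{\alpha,\beta\in S}\|V_{\alpha\beta}\|_F$ over all matrices $C$ and $V_{\alpha\beta}=-V_{\beta\alpha}$ such that
\begin{equation}\label{LamS}
M_\alpha=C+\sum_{\beta\in S}\pi_\beta V_{\alpha\beta},\qquad\alpha\in S.
\end{equation}
The choice $V_{\alpha\beta}=(M_\alpha-M_\beta)/\pi_S$, where $\pi_S:=\sum_{\alpha\in S}\pi_\alpha$, is feasible. Put $\Lambda:=\min_S\Lambda_S$. This is the shattering threshold of \cite{DM24}: it is the value of $n\gamma_1$ at which ordinary convex clustering of the noiseless data first joins two clusters. We use only the definition. It gives $\Lambda=\Delta$ for $K=2$, and in general
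\[
\frac\Delta2\le\Lambda\le\min_{\alpha\ne\beta}\frac{\|M_\alpha-M_\beta\|_F}{\pi_\alpha+\pi_\beta}.
\]
Let $s_{\min}$ be the smallest nonzero singular value among the means, and define
\[
\Lambda^*:=\sigma\max_{\alpha\in[K]}\frac{\sqrt{2r_\alpha(d_1+d_2-r_\alpha)}}{\pi_\alpha}.
\]

\begin{theorem}\label{thm:sharp}
Fix $\epsilon\in(0,1)$. Each of the following holds with high probability.
\begin{itemize}
\item[\rm(i)] Suppose $\Lambda\ge(1+\epsilon)\Lambda^*$, $\log n=o(rd_1)$ and $s_{\min}/(\sigma\sqrt{rd_1})\to\infty$. Take $\gamma_1=(1+\epsilon/2)\Lambda^*/n$ and $\gamma_2=3n\gamma_1$. Then exact recovery holds, and the centroid of each $\cI_\alpha$ has rank $r_\alpha$.
\item[\rm(ii)] Suppose $\Lambda\le(1-\epsilon)\Lambda^*$. Then there is no $(\gamma_1,\gamma_2)$ for which exact recovery holds and the centroid of each $\cI_\alpha$ has rank at least $r_\alpha$.
\item[\rm(iii)] Suppose $\Lambda\le(1-\epsilon)\sigma\sqrt{2d_1d_2}/\pi_{\min}$. Then there is no $\gamma_1$ for which exact recovery holds with $\gamma_2=0$.
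\end{itemize}
\end{theorem}

Parts (ii) and (iii) hold for every configuration of means, and they cover parameters chosen after seeing the data. Part (iii) serves only as a benchmark. It is a Gaussian counterpart of the obstruction in \cite{DM24}, where the factor $\sqrt2$ already appears. Together with (i), it shows that the gain comes from the nuclear norm and cannot be obtained by a better analysis of the vector model. In the following two cases, the rank requirement in (ii) can be dropped.

\begin{corollary}\label{cor:lower}
Suppose $\Lambda\le(1-\epsilon)\Lambda^*$ for a fixed $\epsilon\in(0,1)$, and that one of the following holds:
\begin{itemize}
\item[\rm(i)] all means have rank one and all clusters have the same size;
\item[\rm(ii)] $K\ge3$, $\pi_1=\pi_{\min}$, and $s_r(M_1)\ge\max\{\|M_2\|_2,\|M_3\|_2\}+4\Lambda^*$.
\end{itemize}
Then, with high probability, exact recovery fails for every $(\gamma_1,\gamma_2)$.
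\end{corollary}

\begin{remark}
In case (ii), take $K=3$ and $\|M_2-M_3\|_F=\Lambda^*/2$. Then $\Lambda\le3\Lambda^*/4$ and $\Delta=\Lambda^*/2\ge\sigma\sqrt{rd_1/2}/\pi_{\min}$. Thus, when $\log(n/\delta)=O(rd_1)$, the separation in Corollary~\ref{cor:gauss}(i) is optimal up to a constant factor, jointly in $r$, $d_1$ and $\pi_{\min}$. Case (ii) is also compatible with arbitrarily large $s_{\min}$. So the constant in Theorem~\ref{thm:sharp}(i) cannot be lowered even if one asks only for the clusters.
\end{remark}

\subsection{Threshold for the Penalty Parameters}
We now drop the assumption on $s_{\min}$ and ask whether a given pair $(\gamma_1,\gamma_2)$ succeeds. If the $K$ centroids of \eqref{red} are not distinct, it does not. If they are distinct, then $Z\ua$ in \eqref{kkt} is determined by the cluster averages, and the answer depends on how much noise it can absorb.

For $m\ge2$ and a fixed $Z$ with $\|Z\|_2\le\gamma_2$, let $E_1,\dots,E_m$ be independent noise matrices with average $\bar E$. Define $R_m(Z)\ge0$ and $\mu_m(Z)\ge0$ by
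\begin{equation}\label{mu}
R_m(Z)^2:=\frac2{m-1}\min_{\substack{N_1+\dots+N_m=0\\ \|Z+N_i\|_2\le\gamma_2}}\ \sum_{i=1}^m\|E_i-\bar E-N_i\|_F^2,\qquad\mu_m(Z)^2:=\E R_m(Z)^2.
\end{equation}
To evaluate $\mu_m$, fix $c\in(0,1]$. Let $y(h)=\sqrt{(1+h^2)(c+h^2)}/|h|$ for $|h|>c^{1/4}$, and $y(h)=1+\sqrt c$ otherwise. For $t>1+\sqrt c$ and $0\le z\le t$, put
\[
\phi_t(h):=(y(h)-t)_+^2,\qquad\psi_t(z):=\sup_{h\in\R}\{\phi_t(h)-(h-z)^2\}.
\]

\begin{theorem}\label{thm:phase}
Let $(\gamma_1,\gamma_2)$ be deterministic, and let $n_\alpha\geq2$ for all $\alpha$.
\begin{itemize}
\item[\rm(i)] Condition on cluster averages for which the centroids of \eqref{red} are distinct. For $\delta\in(0,1)$, put
\[
g:=\min_{\alpha\in[K]}\big\{\gamma_1n_\alpha-\mu_{n_\alpha}(Z\ua)\big\},\qquad\omega:=\sigma\big(\sqrt2+2\sqrt{\log(n^2/\delta)}\big).
\]
The conditional probability of exact recovery is at least $1-\delta$ if $g\ge\omega$, and at most $\delta$ if $g<-\omega$.
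\item[\rm(ii)] Suppose $d_1\to\infty$, $d_2/d_1\to c\in(0,1]$ and $\sigma^2=1/d_1$. Let $r$ and $n\gamma_1$ be bounded, and let $\gamma_2$ be fixed. If $\gamma_2<1+\sqrt c$, then $\mu_{n_\alpha}(Z\ua)\to\infty$ in probability. If $\gamma_2>1+\sqrt c$, then
\[
\mu_{n_\alpha}(Z\ua)^2-2\sum_l\psi_{\gamma_2}\big(s_l(Z\ua)\big)\to0\quad\text{in probability.}
\]
\end{itemize}
\end{theorem}

\begin{remark}
In the setting of (ii), we have $\omega\to0$ if $\delta=1/n$ and $\log n=o(d_1)$. Recovery then fails when $\gamma_2$ is below the limiting spectral norm $1+\sqrt c$ of the noise. Above that value, and apart from the boundary case, recovery holds exactly when \eqref{red} has distinct centroids and $(\gamma_1n_\alpha)^2>2\sum_l\psi_{\gamma_2}(s_l(Z\ua))$ for all $\alpha$. Unlike the triangular sufficient region in \cite[Figure~1]{LZ}, this region stays away from the axis $\gamma_2=0$.
\end{remark}

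\subsection{Proof of Theorems~\ref{thm:sharp} and \ref{thm:phase}}\label{sec:proof3}
The lower bounds rest on a converse to Proposition~\ref{prop:merge}(i), proved in Appendix~\ref{app:nec}.

\begin{proposition}\label{prop:nec}
Suppose that the weights are uniform and exact recovery holds. Then $X_i^*=X\ua$ on $\cI_\alpha$. Moreover, each cluster with $n_\alpha\geq2$ has an admissible family that is orthogonal to the tangent space at $X\ua$ and satisfies
\[
\frac2{n_\alpha-1}\sum_{i\in\cI_\alpha}\|A_i-A\ua-N_i\|_F^2\le(\gamma_1n_\alpha)^2.
\]
\end{proposition}

Write $\lambda:=n\gamma_1$, $E\ua:=A\ua-M_\alpha$ and $\xi:=\max_\alpha\|E\ua\|_2$. For uniform weights,
\begin{equation}\label{force}
F\ua=\lambda\sum_\beta\pi_\beta U\uab,\qquad\|F\ua\|_F\le\lambda,\qquad B\ua=M_\alpha+E\ua-F\ua.
\end{equation}
Since $\E\|E\ua\|_2\le2\sigma\sqrt{d_1/n_\alpha}$, Markov's inequality shows that, with high probability,
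\begin{equation}\label{xi}
\xi\le\sigma\sqrt{d_1}\,n^{-1/4}.
\end{equation}
We also use that the residuals $A_i-A\ua$, $i\in\cI_\alpha$, $\alpha\in[K]$, are jointly independent of the cluster averages, and hence of the solution of \eqref{red}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
By scaling, we may take $\sigma=1$. Note that $\sqrt{2rd_1}\le\Lambda^*\le2\sqrt{rd_1}/\pi_{\min}$.

(i) Here $\lambda=(1+\epsilon/2)\Lambda^*$ and $\gamma_2=3\lambda$. With high probability, \eqref{xi} holds and $\max_i\|E_i\|_2\le2\sqrt{d_1}+2\sqrt{\log n}$. On this event,
\[
\sqrt r\,\xi=o(\lambda),\qquad\nu_\alpha\le(\sqrt2+o(1))\lambda,\qquad\lambda=o(s_{\min}).
\]

\textbf{Ranks.} By \eqref{force}, for large $n$,
\begin{equation}\label{gap}
s_{r_\alpha+1}(B\ua)+\nu_\alpha\le\xi+\lambda+\nu_\alpha\le\gamma_2.
\end{equation}
If $r_\alpha\geq1$, we also have $s_{r_\alpha}(B\ua)\ge s_{\min}-\xi-\lambda>\gamma_2$. So $X\ua=\cS_{\gamma_2}(B\ua)$ has rank $r_\alpha$, and the tangent space $T_\alpha$ at $X\ua$ is given by the first $r_\alpha$ singular vectors of $B\ua$.

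\textbf{Merging.} By \eqref{gap} and Proposition~\ref{prop:merge}(ii), the family $N_i=\cP_{T_\alpha^\perp}(A_i-A\ua)$ is admissible. For $i,j\in\cI_\alpha$, the difference $A_i-A_j$ is independent of $T_\alpha$. Gaussian concentration and a union bound show that, with probability at least $1-1/n$, all these pairs satisfy
\[
\|\cP_{T_\alpha}(A_i-A_j)\|_F\le\sqrt{2\dim T_\alpha}+\sqrt{12\log n}.
\]
As $\dim T_\alpha=D(r_\alpha)$, the right side is at most $\pi_\alpha\Lambda^*+o(\Lambda^*)\le\pi_\alpha\lambda=\gamma_1n_\alpha$. Proposition~\ref{prop:merge}(i) gives $X_i^*=X\ua$ on $\cI_\alpha$.

\textbf{Distinguishing.} Suppose that $S=\{\alpha:X\ua=X\}$ has at least two elements for some $X$. Let $T$ be the tangent space at $X$, with projectors $P,Q$ of rank $k$. Then $r_\alpha=k$ for all $\alpha\in S$. The matrices $\cP_TZ\ua$, and $U\uab$ for $\beta\notin S$, do not depend on $\alpha\in S$. Applying $\cP_T$ to \eqref{kkt}, we find a matrix $C$ such that, for $\alpha\in S$,
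\[
M_\alpha=C+\lambda\sum_{\beta\in S}\pi_\beta\cP_TU\uab+Y_\alpha,\qquad Y_\alpha:=\cP_{T^\perp}M_\alpha-\cP_TE\ua.
\]
Hence $V_{\alpha\beta}=\lambda\cP_TU\uab+(Y_\alpha-Y_\beta)/\pi_S$ is feasible in \eqref{LamS}, after a change of $C$. It follows that
\begin{equation}\label{LamUp}
\Lambda\le\lambda+\max_{\alpha\in S}\|Y_\alpha\|_F/\pi_{\min}.
\end{equation}
We have $\|\cP_TE\ua\|_F\le\sqrt{2r}\,\xi=o(\lambda)$. To bound the other term of $Y_\alpha$, let $G=B\ua-M_\alpha$, so that $\|G\|_{(k)}\le\sqrt r\,\xi+\lambda\le2\lambda$. By Weyl's inequality, $s_l((I-P)B\ua)=s_{k+l}(B\ua)\le s_l(G)$. As $M_\alpha$ has rank $k$,
\[
\|(I-P)M_\alpha\|_F=\|(I-P)(B\ua-G)\|_{(k)}\le2\|G\|_{(k)}\le4\lambda.
\]
The same bound holds for $M_\alpha(I-Q)$. Using the pseudo-inverse $M_\alpha^\dagger$, we get
\[
\|\cP_{T^\perp}M_\alpha\|_F=\|(I-P)M_\alpha M_\alpha^\dagger M_\alpha(I-Q)\|_F\le16\lambda^2/s_{\min}=o(\lambda).
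\]
So \eqref{LamUp} gives $\Lambda\le(1+o(1))\lambda$, which contradicts $\Lambda\ge(1+\epsilon)\Lambda^*$ for large $n$.

\medskip
(ii) and (iii). Let $\delta=\epsilon/3$. With high probability, \eqref{xi} holds and the conclusion of Lemma~\ref{lem:uniform} holds in every cluster. This event does not involve the penalty parameters. Suppose that it occurs and that some $(\gamma_1,\gamma_2)$ gives exact recovery. Put $\hat r_\alpha=\rank X\ua$ if $\gamma_2>0$, and $\hat r_\alpha=d_2$ if $\gamma_2=0$. Let $\hat r=\max_\alpha\hat r_\alpha$.

\textbf{Lower bound for $\lambda$.} The family in Proposition~\ref{prop:nec} is orthogonal to a tangent space of rank $\hat r_\alpha$. For $\gamma_2=0$ this holds because the family is zero. Projecting onto that space and using Lemma~\ref{lem:uniform}, we obtain
\begin{equation}\label{lamlow}
\pi_\alpha\lambda\ge(1-\delta)\sqrt{2D(\hat r_\alpha)},\qquad\alpha\in[K].
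\end{equation}

\textbf{Upper bound for $\lambda$.} Take $S$, $C$ and $V$ that attain $\Lambda$. By \eqref{kkt} and \eqref{LamS},
\begin{equation}\label{pairing}
C+\sum_{\beta\in S}\pi_\beta V_{\alpha\beta}+E\ua=H_\alpha+\lambda\sum_{\beta\in S}\pi_\beta U\uab,\qquad\alpha\in S,
\end{equation}
where $H_\alpha$ is a subgradient at $X\ua$ of the convex function
\[
X\mapsto\tfrac12\|X\|_F^2+\gamma_2\|X\|_*+\lambda\sum_{\beta\notin S}\pi_\beta\|X-X\ub\|_F.
\]
This function does not depend on $\alpha$, so $\langle H_\alpha-H_\beta,X\ua-X\ub\rangle\ge0$. Let $\bar X=\pi_S^{-1}\sum_{\alpha\in S}\pi_\alpha X\ua$. Taking the inner product of \eqref{pairing} with $\pi_\alpha(X\ua-\bar X)$ and summing over $\alpha\in S$ gives
\[
\sum_{\alpha,\beta\in S,\ \alpha<\beta}\pi_\alpha\pi_\beta\Big\langle V_{\alpha\beta}-\lambda U\uab+\frac{E\ua-E\ub-H_\alpha+H_\beta}{\pi_S},\ X\ua-X\ub\Big\rangle=0.
\]
Each $X\ua-X\ub$ is nonzero and has rank at most $2\hat r$. Each inner product is therefore at most $(\Lambda-\lambda+2\xi\sqrt{2\hat r}/\pi_S)\|X\ua-X\ub\|_F$, and so $\lambda\le\Lambda+\xi\sqrt{2\hat r}/\pi_{\min}$. By \eqref{lamlow}, $\sqrt{2\hat rd_1}\le2\lambda$. Then \eqref{xi} gives $\xi\sqrt{2\hat r}\le2\lambda n^{-1/4}$. For $n$ large, independently of $(\gamma_1,\gamma_2)$, we conclude that
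\begin{equation}\label{chain}
(1-\delta)^2\max_\alpha\frac{\sqrt{2D(\hat r_\alpha)}}{\pi_\alpha}\le(1-\delta)\lambda\le\Lambda.
\end{equation}
Since $(1-\delta)^2>1-\epsilon$, $D$ is increasing and $D(d_2)=d_1d_2$, both (ii) and (iii) follow.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:lower}]
Work on the event used for \eqref{chain}, and suppose that exact recovery holds. In case (i), some centroid is nonzero, so some $\hat r_\alpha\ge1$. This contradicts \eqref{chain}.

In case (ii), \eqref{chain} gives $\lambda\le\Lambda^*$, so $\|B\ua-M_\alpha\|_2\le\xi+\lambda\le2\Lambda^*$ for all $\alpha$. One of $X^{(2)}$ and $X^{(3)}$ is nonzero, and hence
\[
\gamma_2<\max\{\|M_2\|_2,\|M_3\|_2\}+2\Lambda^*\le s_r(M_1)-2\Lambda^*\le s_r(B^{(1)}).
\]
Thus $\hat r_1\ge r$. Since $\pi_1=\pi_{\min}$, this again contradicts \eqref{chain}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:phase}]
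(i) Fix $\alpha$ and write $m=n_\alpha$, $Z=Z\ua$ and $\mu=\mu_m(Z)$. Let $Y_i=E_i-\bar E-N_i$ be the optimal residuals in \eqref{mu} for the noise in $\cI_\alpha$. They depend only on $Z$ and on the centered noise, whose law is not changed by the conditioning. The map $(E_i)\mapsto(Y_i)$ is a centering followed by the identity minus the projection onto a closed convex set. It is therefore $1$-Lipschitz. It also commutes with permutations of the indices.

Consequently the variables $f_{ij}=\|Y_i-Y_j\|_F$, $i<j$, are $\sqrt2$-Lipschitz and identically distributed. Since $\sum_iY_i=0$, the average of $f_{ij}^2$ over the pairs is $R_m(Z)^2$. Hence $\E f_{ij}^2=\mu^2$, and the variance bound gives $|\E f_{ij}-\mu|\le\sqrt2\sigma$. By Gaussian concentration and a union bound over at most $n^2/2$ pairs, with probability at least $1-\delta$,
\[
|f_{ij}-\mu_{n_\alpha}(Z\ua)|\le\omega\quad\text{for all $\alpha$ and all distinct }i,j\in\cI_\alpha.
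\]
Suppose this event occurs. If $g\ge\omega$, then \eqref{mergecond} holds and so does exact recovery. If $g<-\omega$, then $R_{n_\alpha}(Z\ua)>\gamma_1n_\alpha$ for some $\alpha$, and Proposition~\ref{prop:nec} excludes exact recovery.

(ii) By \eqref{force} and \eqref{xi}, with high probability,
\[
s_{r+l}(Z\ua)\le s_{r+l}(B\ua)\le n^{-1/4}+\lambda/\sqrt l\qquad\text{for all }l\ge1.
\]
Every deterministic sequence of matrices $Z$ that obeys these bounds and $\|Z\|_2\le\gamma_2$ has a subsequence to which Lemma~\ref{lem:mu} applies. If $\gamma_2>1+\sqrt c$, then along it $\sum_l\psi_{\gamma_2}(s_l(Z))\to\sum_l\psi_{\gamma_2}(z_l)$, because $\psi_{\gamma_2}$ is continuous and vanishes near zero (see Appendix~\ref{app:mu}). So the asserted limits hold uniformly over all such matrices, which proves (ii).
\end{proof}

\section{Conclusion}\label{sec:con}
We showed that the nuclear norm in lrCC absorbs the noise orthogonal to the tangent space of a low rank centroid, so that the fusion penalty has to overcome only the remaining part. This gave a stronger exact recovery theorem for general weights. For uniform weights, it gave the optimal order of separation, the sharp constant for strong signals, and matching conditions on the penalty parameters. Our lower bounds concern lrCC with uniform weights. They do not limit other methods, such as that of \cite{LX}. The corresponding thresholds for Gaussian kernel or nearest neighbor weights with $\gamma_2>0$ are left for future work.

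\appendix
\section{Auxiliary Results}
\subsection{Gaussian Noise on Tangent Spaces}
\begin{lemma}\label{lem:uniform}
Fix $\delta\in(0,1)$. Let $E_1,\dots,E_m\in\R^{d_1\times d_2}$ have independent $N(0,1)$ entries and average $\bar E$. With probability tending to one as $m\to\infty$, uniformly in $d_1\geq d_2$, every tangent space $T$ satisfies
\[
\sum_{i=1}^m\|\cP_T(E_i-\bar E)\|_F^2\ge(1-\delta)^2(m-1)\dim T.
\]
\end{lemma}
\begin{proof}
Let $q=m-1$ and $\eta=\delta/13$. After an orthogonal change of variables in the index $i$, the left side equals $f(T)^2:=\sum_{i\le q}\|\cP_TG_i\|_F^2$ for all $T$, where the $G_i$ are independent standard Gaussian matrices. The case $T=\{0\}$ is trivial.

For $k\geq1$, take $\eta$-nets, in the spectral norm, of the $d_1\times k$ and the $d_2\times k$ matrices with orthonormal columns. By the volume bound, they can be chosen to define at most $(3/\eta)^{k(d_1+d_2)}\le(3/\eta)^{2D(k)}$ tangent spaces $T'$. Each $f(T')^2$ is $\chi^2_N$ with $N=qD(k)$, and $\mathbb P(\chi_N^2\le(1-\eta)N)\le e^{-\eta^2N/4}$ by \cite[Lemma~1]{LM}. Hence $f(T')\ge(1-\eta)\sqrt{qD(k)}$ for all $k$ and $T'$, except with probability
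\[
\sum_{k=1}^{d_2}\exp\big\{-D(k)\big(\eta^2q/4-2\log(3/\eta)\big)\big\}.
\]
This tends to zero uniformly, since $D(k)\ge k$. Also, except with probability $2e^{-q/2}$, the horizontal and the vertical concatenation of $G_1,\dots,G_q$ both have spectral norm at most $3\sqrt{qd_1}$.

Given $T$ of rank $k$, there is a $T'$ whose projectors satisfy $\|P-P'\|_F\le2\eta\sqrt k$ and $\|Q-Q'\|_F\le2\eta\sqrt k$. From
\[
(\cP_T-\cP_{T'})G=(P-P')G(I-Q')+(I-P)G(Q-Q')
\]
we get $|f(T)-f(T')|\le12\eta\sqrt{qkd_1}\le12\eta\sqrt{qD(k)}$. Thus $f(T)\ge(1-13\eta)\sqrt{qD(k)}$.
\end{proof}

\subsection{Limit of $\mu_m$}\label{app:mu}
We first record some properties of $\psi_t$ for $t>1+\sqrt c$. The function $y$ is $1$-Lipschitz, so $\psi_t(z)=0$ for $z\le c^{1/4}$. Also, $y(h)=|h|+\frac{1+c}{2|h|}+O(|h|^{-3})$ as $|h|\to\infty$. Hence $\psi_t$ is finite on $[0,t]$, its supremum is attained for $z<t$, and $\psi_t(t)\ge1+c$. The function $\psi_t(z)+z^2$ is a finite supremum of affine functions of $z$, so $\psi_t$ is continuous on $[0,t]$. Finally, $t\mapsto\psi_t(z)$ is convex, and therefore continuous for $t>\max\{z,1+\sqrt c\}$.

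\begin{lemma}\label{lem:mu}
Let $m,d_1\to\infty$, $d_2/d_1\to c\in(0,1]$ and $\sigma^2d_1\to1$, and fix $\gamma_2=\tau$. Suppose $\|Z\|_2\le\tau$ and $s_l(Z)\to z_l$ for each $l$, where $z_l\to0$ as $l\to\infty$. Then $\mu_m(Z)^2\to2\sum_l\psi_\tau(z_l)$ if $\tau>1+\sqrt c$, and $\mu_m(Z)\to\infty$ if $\tau<1+\sqrt c$.
\end{lemma}
\begin{proof}
For a fixed $h\in\R^p$, let $H$ be the $d_1\times d_2$ diagonal matrix with diagonal $(h_1,\dots,h_p,0,\dots,0)$. By \cite[Section~3.1]{BGN}, the $p$ largest singular values of $H+E_1$ converge in probability to $y(h_1),\dots,y(h_p)$, up to order, and $s_l(H+E_1)\to1+\sqrt c$ for each fixed $l>p$. The variance of $\|\cS_t(H+E_1)\|_F$ is at most $\sigma^2\to0$. So for $t>1+\sqrt c$,
\begin{equation}\label{bbp}
\|\cS_t(H+E_1)\|_F^2\to\sum_{l\le p}\phi_t(h_l)\quad\text{in }L^1.
\end{equation}
For $t<1+\sqrt c$, the left side tends to infinity in probability.

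By orthogonal invariance, we may take $Z$ diagonal with diagonal entries $s_l(Z)$. Given a small $\eta>0$, choose $p$ with $z_{p+1}<\eta$, and let $Z_0$ be diagonal with diagonal $(z_1,\dots,z_p,0,\dots,0)$. Eventually $\|Z-Z_0\|_2\le\eta$. Note also that $\|\bar E\|_2\to0$ in probability.

\textbf{Lower bound.} Suppose $\|\bar E\|_2\le\eta$. Every feasible $(N_i)$ in \eqref{mu} then has $\|Z_0+N_i+\bar E\|_2\le\tau+2\eta$. Since the matrices $E_i-\bar E-N_i$ sum to zero,
\begin{align*}
\sum_i\|E_i-\bar E-N_i\|_F^2+m\|H-Z_0\|_F^2&=\sum_i\|H+E_i-(Z_0+N_i+\bar E)\|_F^2\\
&\ge\sum_i\|\cS_{\tau+2\eta}(H+E_i)\|_F^2.
\end{align*}
If $\tau+2\eta<1+\sqrt c$, this shows that $\mu_m(Z)\to\infty$. If $\tau>1+\sqrt c$, it gives, with \eqref{bbp},
\[
\liminf\mu_m(Z)^2\ge2\sum_{l\le p}\big\{\phi_{\tau+2\eta}(h_l)-(h_l-z_l)^2\big\}.
\]
Take $h_l=z_l$ whenever $z_l\le c^{1/4}$, and keep the finitely many other $h_l$ fixed. Letting $\eta\to0$ and then taking the supremum over those $h_l$ gives the lower bound.

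\textbf{Upper bound.} Let $k$ be the number of indices with $z_l=\tau$. Requiring each $N_i$ to vanish on the first $k$ rows and columns gives $\mu_m(Z)^2\le2\sigma^2D(k)+\mu_m(Z')^2$, where $Z'$ is the remaining $(d_1-k)\times(d_2-k)$ block of $Z$. Since $\sigma^2D(k)\to k(1+c)\le k\psi_\tau(\tau)$, it suffices to treat the case $z_1<\tau$.

Take $\eta$ so small that $t:=\tau-2\eta>\max\{z_1,1+\sqrt c\}$. For $l\le p$, let $h_l$ attain $\psi_t(z_l)$, so that $\phi_t'(h_l)=2(h_l-z_l)$. Put $S_i=\cS_t(H+E_i)$, with average $\bar S$. The law of $H+E_1$ is invariant under changing the signs of row $l$ and column $l$ together, and under changing the sign of any row of index greater than $p$. Hence $\E S_1$ is supported on the first $p$ diagonal entries. These entries form half the gradient of the differentiable convex function $h\mapsto\E\|\cS_t(H+E_1)\|_F^2$. If differentiable convex functions on $\R^p$ converge pointwise to a differentiable function, then their gradients converge \cite[Theorem~25.7]{Roc}. So \eqref{bbp} gives $\|\E S_1-(H-Z_0)\|_F\to0$. Moreover, $\E\|\bar S-\E S_1\|_F^2=O(1/m)$.

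Now let $N_i=(E_i-\bar E)-(S_i-\bar S)$. These matrices sum to zero, and
\[
Z+N_i=(H+E_i-S_i)+(Z-Z_0)+(\bar S-H+Z_0-\bar E).
\]
The first two terms have spectral norms at most $t$ and $\eta$. The third does not depend on $i$, and its spectral norm tends to zero in probability. So with high probability $(N_i)$ is feasible, and then $R_m(Z)^2\le W:=\frac2{m-1}\sum_i\|S_i-\bar S\|_F^2$. We have
\[
\E W=2\big(\E\|S_1\|_F^2-\|\E S_1\|_F^2\big)\to2\sum_{l\le p}\psi_t(z_l).
\]
As $R_m(Z)$ is a $\sqrt{2/(m-1)}$-Lipschitz function of the noise, $R_m(Z)-\mu_m(Z)\to0$ in probability. Therefore $\limsup\mu_m(Z)^2\le2\sum_l\psi_t(z_l)$. Only the finitely many terms with $z_l>c^{1/4}$ can be nonzero, so letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Proofs of Propositions}
The optimality condition of \eqref{model} is
\begin{equation}\label{fullkkt}
A_i=X_i^*+Z_i+\gamma_1\sum_{j\ne i}w_{ij}U_{ij},\qquad i\in[n],
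\end{equation}
where $Z_i\in\gamma_2\partial\|X_i^*\|_*$, and $U_{ij}=-U_{ji}$ is a subgradient of $\|\cdot\|_F$ at $X_i^*-X_j^*$.

\subsection{Proof of Proposition~\ref{prop:merge}}\label{app:merge}
(i) We verify \eqref{fullkkt} for the tuple that equals $X\ua$ on $\cI_\alpha$. For $i\in\cI_\alpha$, put $Z_i=Z\ua+N_i$. Since $\|Z_i\|_2\le\gamma_2$, we have $\langle Z_i,X\ua\rangle\le\gamma_2\|X\ua\|_*$. Equality holds on average over $\cI_\alpha$, and hence for every $i$. By \eqref{subgrad}, $Z_i\in\gamma_2\partial\|X\ua\|_*$.

The $U_{ij}$ are those of \cite{STY,LZ}, built from $A_i-N_i$ in place of $A_i$. For $i\in\cI_\alpha$ and $j\in\cI_\beta$ with $\beta\ne\alpha$, put $U_{ij}=U\uab$, and let $F_i=\gamma_1\sum_{j\notin\cI_\alpha}w_{ij}U_{ij}$. The $F_i$ have average $F\ua$ over $\cI_\alpha$, and $\|F_i-F_j\|_F\le\gamma_1w_{ij}\eta_{ij}$ for distinct $i,j\in\cI_\alpha$. For such $i,j$, put
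\[
U_{ij}=\frac{(A_i-N_i-F_i)-(A_j-N_j-F_j)}{\gamma_1w_{ij}n_\alpha}.
\]
Then $U_{ij}=-U_{ji}$, and $\|U_{ij}\|_F\le1$ by \eqref{mergecond}. Finally, \eqref{kkt} gives
\[
\gamma_1\sum_{j\in\cI_\alpha\setminus\{i\}}w_{ij}U_{ij}=A_i-N_i-F_i-(A\ua-F\ua)=A_i-X\ua-Z_i-F_i,
\]
which is \eqref{fullkkt}.

(ii) The $N_i$ sum to zero, and they vanish if $k=d_2$. Let $k<d_2$. The matrix $Z\ua=B\ua-\cS_{\gamma_2}(B\ua)$ has the singular vectors of $B\ua$ and the singular values $\min\{s_l(B\ua),\gamma_2\}$. In these bases, $Z\ua+N_i$ is block diagonal. Its leading $k\times k$ block has spectral norm at most $\gamma_2$. The other block has spectral norm at most $s_{k+1}(B\ua)+\|W_i\|_2\le\gamma_2$.\qed

\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}
The solution is constant on the clusters, so its values solve \eqref{red}. They are distinct, so in \eqref{fullkkt} we have $U_{ij}=U\uab$ for $i\in\cI_\alpha$, $j\in\cI_\beta$, $\beta\ne\alpha$. Following \cite{CGR,JVZ}, we average \eqref{fullkkt} over $\cI_\alpha$. The terms within the cluster cancel, and comparison with \eqref{kkt} shows that the $Z_i$ have average $Z\ua$. Thus $N_i=Z_i-Z\ua$ is admissible. It is orthogonal to the tangent space at $X\ua$, because $Z_i$ and $Z\ua$ both lie in $\gamma_2\partial\|X\ua\|_*$.

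Let $m=n_\alpha$ and $Y_i=A_i-A\ua-N_i$. Subtracting \eqref{kkt} from \eqref{fullkkt} gives $Y_i=\gamma_1\sum_{j\in\cI_\alpha\setminus\{i\}}U_{ij}$. The $Y_i$ sum to zero, so $\sum_{i<j}\|Y_i-Y_j\|_F^2=m\sum_i\|Y_i\|_F^2$, with all indices in $\cI_\alpha$. By the Cauchy--Schwarz inequality,
\[
\sum_i\|Y_i\|_F^2=\gamma_1\sum_{i<j}\langle U_{ij},Y_i-Y_j\rangle\le\gamma_1\Big(\frac{m(m-1)}2\cdot m\sum_i\|Y_i\|_F^2\Big)^{1/2}.
\]
Hence $\sum_i\|Y_i\|_F^2\le\gamma_1^2m^2(m-1)/2$, as claimed.\qed

\begin{thebibliography}{99}\small
\bibitem{BGN} F.~Benaych-Georges and R.~R. Nadakuditi, \emph{The singular values and vectors of low rank perturbations of large rectangular random matrices}, J. Multivariate Anal., 111 (2012).
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CR} E.~J. Cand\`es and B.~Recht, \emph{Exact matrix completion via convex optimization}, Found. Comput. Math., 9 (2009).
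\bibitem{CGR} J.~Chiquet, P.~Gutierrez, and G.~Rigaill, \emph{Fast tree inference with weighted fusion penalties}, J. Comput. Graph. Statist., 26 (2017).
\bibitem{DM22} A.~Dunlap and J.-C. Mourrat, \emph{Local versions of sum-of-norms clustering}, SIAM J. Math. Data Sci., 4 (2022).
\bibitem{DM24} A.~Dunlap and J.-C. Mourrat, \emph{Sum-of-norms clustering does not separate nearby balls}, J. Mach. Learn. Res., 25 (2024).
\bibitem{HJBV} T.~D. Hocking, A.~Joulin, F.~Bach, and J.-P. Vert, \emph{Clusterpath: an algorithm for clustering using convex fusion penalties}, in ICML, 2011.
\bibitem{JVZ} T.~Jiang, S.~Vavasis, and C.~W. Zhai, \emph{Recovery of a mixture of Gaussians by sum-of-norms clustering}, J. Mach. Learn. Res., 21 (2020).
\bibitem{KLT} V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov, \emph{Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion}, Ann. Statist., 39 (2011).
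\bibitem{LM} B.~Laurent and P.~Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist., 28 (2000).
\bibitem{LZ} M.~Lin and Y.~Zhang, \emph{Low rank convex clustering for matrix-valued observations}, arXiv:2412.17328, 2024.
\bibitem{LOL} F.~Lindsten, H.~Ohlsson, and L.~Ljung, \emph{Clustering using sum-of-norms regularization: with application to particle filter output computation}, in IEEE Statistical Signal Processing Workshop, 2011.
\bibitem{LX} Z.~Lyu and D.~Xia, \emph{Optimal clustering by Lloyd algorithm for low-rank mixture model}, arXiv:2207.04600, 2022.
\bibitem{OH} S.~Oymak and B.~Hassibi, \emph{Sharp MSE bounds for proximal denoising}, Found. Comput. Math., 16 (2016).
\bibitem{PDJB} A.~Panahi, D.~Dubhashi, F.~D. Johansson, and C.~Bhattacharyya, \emph{Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery}, in ICML, 2017.
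\bibitem{PDSD} K.~Pelckmans, J.~De~Brabanter, J.~Suykens, and B.~De~Moor, \emph{Convex clustering shrinkage}, in PASCAL Workshop on Statistics and Optimization of Clustering, 2005.
\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{RX} S.~Rosen and J.~Xu, \emph{Affinity graph connectivity in convex clustering}, arXiv:2605.24673, 2026.
\bibitem{STY} D.~Sun, K.-C. Toh, and Y.~Yuan, \emph{Convex clustering: model, theoretical guarantee and efficient algorithm}, J. Mach. Learn. Res., 22 (2021).
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WYMZS} Z.~Wang, Y.~Yuan, J.~Ma, T.~Zeng, and D.~Sun, \emph{Randomly projected convex clustering model: motivation, realization, and cluster recovery guarantees}, arXiv:2303.16841, 2023.
\bibitem{Wat} G.~A. Watson, \emph{Characterization of the subdifferential of some matrix norms}, Linear Algebra Appl., 170 (1992).
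\bibitem{ZXLY} C.~Zhu, H.~Xu, C.~Leng, and S.~Yan, \emph{Convex optimization procedure for clustering: theoretical revisit}, in NIPS, 2014.
\end{thebibliography}
\end{document}
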